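\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bh}{\mathrm{Bh}}

\title{Tempered Probing: The Computational Threshold of Exact Maximum Likelihood Estimation for Affine Latent Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Gaussian models are fitted by local ascent on a non-concave likelihood. We determine when the \emph{global} maximum can be computed, for models whose marginal mean and covariance are affine in $L$ parameters ranging over a convex body. This class contains variance components, sparse Bayesian learning, and Gaussians with missing entries. Let $\kappa$ bound the ratio between covariances in the model, and let $n_\star$ be an effective sample size, which is at least the number of i.i.d.\ replicates. For data drawn from an identifiable model, the threshold is $n_\star\asymp L\log\kappa$. Above a constant multiple of $L\log\kappa$, we compute the maximum likelihood estimate with polynomially many arithmetic operations and failure probability $O(L\sqrt{\log\kappa}/n_\star)$. At a smaller constant multiple, and for $\kappa$ above an absolute constant, there are models for which even approximating it is NP-hard under randomized reductions. The first stage of our method, \emph{tempered probing}, is determinant-free and needs no sample size condition. For any data distribution with a smooth positive density and finite variance, it attains loss $O(\I+L\sqrt{\log\kappa})$, where $\I$ is the Fisher divergence of that distribution from the model.
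\end{abstract}

\section{Introduction}

Latent Gaussian models (LGMs) describe data as noisy linear measurements of a Gaussian vector. They underlie mixed models, Bayesian compressed sensing, and the analysis of incomplete multivariate data. Their parameters are usually estimated by maximum likelihood, through the expectation-maximization (EM) algorithm or a gradient method.

Lin et al.\ (2023) showed how to make each step of such a method cheap. Their \emph{probabilistic unrolling} replaces matrix inversion by random probes and iterative solvers, and they bound the error of the resulting gradient. This leaves the question of where the steps lead. The likelihood is not concave, so accurate gradients need not lead to the maximum likelihood estimate (MLE), or to any good estimate.

The existing answers cover special regimes. Guarantees for EM typically assume a good starting point (Balakrishnan et al., 2017). For linear covariance models, Zwiernik et al.\ (2017) show that the likelihood is concave on a large region when the number of complete i.i.d.\ observations exceeds a multiple of their dimension. LGMs often have few observations, each with its own mask, and badly conditioned covariances.

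\medskip\noindent\textbf{Contributions}\quad We study LGMs whose marginal mean and covariance are affine in $\theta\in\Theta\subset\R^L$, with $\Theta$ a convex body. The range $\kappa$ and the effective sample size $n_\star$ are defined in Section~\ref{sec:bg}.

We locate the computational threshold of maximum likelihood, up to absolute constants, in both $L$ and $\kappa$. Suppose that the data come from an identifiable model. If $n_\star\ge AL\log\kappa$, the global maximum can be found in polynomial time, with failure probability $O(L\sqrt{\log\kappa}/n_\star)$ (Theorem~\ref{thm:exact}). The ambient dimension does not enter the threshold, and the likelihood may still have spurious local maxima. If only $n_\star\ge aL\log\kappa$ is assumed, for a smaller constant $a$ and $\kappa\ge\kappa_0$, then no polynomial-time algorithm comes within $aL$ of the optimum on all such models, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). This hardness holds for data generated by the model, even when the true parameter is revealed.

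The algorithm rests on an oracle inequality that requires neither a sample size condition nor a correct model (Theorem~\ref{thm:oracle}). For any smooth positive data density with finite variance, $O(\log\kappa\cdot\log(\kappa M))$ rounds of log-concave sampling give loss $O(\I+L\sqrt{\log\kappa})$. Here $M$ is the number of observed scalars and $\I$ is the Fisher divergence from the model. We prove this by showing that the information the algorithm reveals about the data is controlled by its own error.

\section{Background: Affine Latent Gaussian Model}\label{sec:bg}

An LGM has latent vectors $z^{(n)}\sim\N(\nu_\theta,\Gamma_\theta^{-1})$ and observations
\[
\tilde y^{(n)}=\Omega^{(n)}\big(\Phi z^{(n)}+\eta_\theta+\epsilon^{(n)}\big),\qquad \epsilon^{(n)}\sim\N(0,\Psi_\theta^{-1}),\qquad n=1,\dots,N.
\]
The fixed mask $\Omega^{(n)}$ selects the observed entries. We stack all observed entries into $y\in\R^M$ and write its law as $P_\theta=\N(m_\theta,C_\theta)$, with density $p_\theta$.

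We call the model \emph{affine} if $m_\theta$ and $C_\theta\succ0$ are affine functions on a compact convex set $\Theta\subset\R^L$ with non-empty interior. We use no other structure, and $N=1$ is allowed. The model has \emph{range} $\kappa\ge3$ if, for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:range}
C_{\theta'}\preceq\kappa\,C_\theta,\qquad (m_\theta-m_{\theta'})^\top C_\theta^{-1}(m_\theta-m_{\theta'})\le\kappa M.
\end{equation}
We put $\Lambda:=1+\log\kappa$. The model is \emph{identifiable} if $\theta\mapsto P_\theta$ is injective.

\medskip\noindent\textbf{Examples}\quad An LGM is affine whenever $\Phi$ is known and $\nu_\theta,\eta_\theta,\Gamma_\theta^{-1},\Psi_\theta^{-1}$ are affine. This covers linear mixed models, sparse Bayesian learning, Toeplitz covariances, and unrestricted Gaussians, all with arbitrary masks. Rank-constrained factor analysis and autoregressions are not affine. Our results apply to them only through an affine model that contains or approximates them.

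\medskip\noindent\textbf{Likelihood}\quad Up to a constant, $-2\log p_\theta(y)$ equals
\begin{equation}\label{eq:nll}
\ell(\theta):=f(\theta)+\log\det C_\theta,\qquad f(\theta):=(y-m_\theta)^\top C_\theta^{-1}(y-m_\theta).
\end{equation}
The function $f$ is convex, and the log-determinant is concave.

\medskip\noindent\textbf{Effective Sample Size}\quad For a direction $h\in\R^L$, let $\dot m_h$ and $\dot C_h$ be the derivatives of $m_\theta$ and $C_\theta$. Put $X_{\theta,h}:=C_\theta^{-1/2}\dot C_hC_\theta^{-1/2}$. We define a local norm and, at the true parameter $\theta^\star$, the effective sample size:
\begin{equation}\label{eq:nstar}
|h|_\theta^2:=\|X_{\theta,h}\|_F^2+\|C_\theta^{-1/2}\dot m_h\|^2,\qquad
n_\star:=\inf_{h:\,\dot C_h\ne0}\frac{\|X_{\theta^\star,h}\|_F^2}{\|X_{\theta^\star,h}\|_2^2}.
\end{equation}
Thus $n_\star\le M$, and we set $n_\star=M$ if the covariance is constant. The norm agrees with the Fisher information norm up to a factor $\sqrt2$. A related ratio of spectral to Frobenius norms governs the number of probes in Proposition 5.1 of Lin et al.\ (2023).

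For $N$ i.i.d.\ observations, $n_\star\ge N$. More generally, $n_\star\ge N_0$ if every observed pattern is contained in at least $N_0$ of the $N$ patterns. Indeed, the spectral norm of a block of $X_{\theta^\star,h}$ is a maximum of Rayleigh quotients, so it cannot decrease when the pattern is enlarged.

\medskip\noindent\textbf{Measuring Error}\quad Let $r_1,\dots,r_M$ be the eigenvalues of $C_\theta^{-1}C_{\theta'}$. Our loss is
\begin{equation}\label{eq:loss}
d(\theta,\theta'):=\sum_{i=1}^M\frac{(r_i-1)^2}{r_i+1}+2(m_\theta-m_{\theta'})^\top(C_\theta+C_{\theta'})^{-1}(m_\theta-m_{\theta'}).
\end{equation}
It is invariant under affine changes of the data and additive over independent observations. To second order it is the squared Fisher distance. It also dominates the sum of the squared total variation ($\TV$) distances of the individual observations (Appendix~\ref{app:cons}).

\medskip\noindent\textbf{Computational Model}\quad We access $\Theta$ by a membership oracle, and we know an inner and an outer ball. Upper bounds count oracle calls, random draws, and real arithmetic operations. ``Polynomial'' means polynomial in $M$, $L$, $\log\kappa$, and the logarithm of the ratio of the two radii.

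We use two standard results for a convex function $V:\Theta\to[0,B]$ that we can evaluate. First, $V$ can be minimized to accuracy $\epsilon$ in time polynomial also in $\log(2+B/\epsilon)$ (Gr\"otschel et al., 1988). Second, the density proportional to $e^{-V}$ can be sampled to total variation $\epsilon$ in time polynomial also in $\log(2+B)$ and $1/\epsilon$ (Lov\'asz and Vempala, 2006, 2007).

\section{Method: Tempered Probing}

The method has two stages. The first finds a good estimate from any starting point chosen without looking at the data. The second refines that estimate by convex optimization.

\subsection{A Monte Carlo Surrogate}

Given $\theta_{t-1}$, we draw $K$ independent probes $\delta_{t,j}\sim\N(0,C_{\theta_{t-1}}^{-1})$. A probe is obtained by simulating a centered data set from the model and solving one linear system. We then form the convex function
\begin{equation}\label{eq:sur}
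S_t(\theta):=f(\theta)+\frac1K\sum_{j=1}^K\delta_{t,j}^\top C_\theta\,\delta_{t,j}.
\end{equation}
Up to a constant, the second term is an unbiased estimate of the tangent to $\log\det C_\theta$ at $\theta_{t-1}$. Evaluating $S_t$ takes one linear solve and no determinant.

\subsection{Sampling in Place of Minimization}

Minimizing $S_t$ would give a majorization-minimization step. Such steps can shrink the covariance along directions in which the residual happens to be small, and then remain there. We instead \emph{sample} from the log-concave density proportional to $e^{-\beta_tS_t}$ on $\Theta$. The schedule is
\begin{equation}\label{eq:sched}
\lambda:=1+\frac1{8\Lambda},\qquad T:=1+\lceil9\Lambda\log(\kappa M)\rceil,\qquad
\alpha_t:=\frac{\lambda^t}{\sum_{u=1}^T\lambda^u},\qquad \beta_t:=\frac{\sqrt{\alpha_t}}4 .
\end{equation}
Hence $\sum_t\beta_t^2=1/16$. This budget limits what the whole run reveals about $y$.

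\subsection{Full Algorithm}

\begin{algorithm}[h]
\caption{\textsc{TemperedProbing}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} data $y$, a fixed $\theta_0\in\Theta$, number of probes $K$.
\For{$t=1,\dots,T$}\Comment{Stage 1}
\State Draw $\delta_{t,1},\dots,\delta_{t,K}\sim\N(0,C_{\theta_{t-1}}^{-1})$.
\State Draw $\theta_t$ from the density $\pi_t\propto e^{-\beta_tS_t}$ on $\Theta$.
\EndFor
\State Set $\hat\theta\gets\theta_t$ with probability $\alpha_t$.
\For{$r=1,2,4,\dots$ with $r\le\sqrt M$}\Comment{Stage 2}
\State Run the ellipsoid method for $\ell$ on $\mathcal E_r:=\{\theta\in\Theta:|\theta-\hat\theta|_{\hat\theta}\le r\}$.
\EndFor
\State Return the point of $\Theta$ with the smallest value of $\ell$ seen.
\end{algorithmic}
\end{algorithm}

In Stage 2 of Algorithm~\ref{alg}, each run stops after the number of steps that would suffice if $\ell$ were convex. This stage does evaluate determinants. The algorithm does not need to know $n_\star$.

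\section{Related Work}

\textbf{Linear Covariance Models.} These models go back to Anderson (1970, 1973). Their likelihoods can have several modes (Drton and Richardson, 2004). The closest earlier result is that of Zwiernik et al.\ (2017). With roughly $14D$ or more complete observations in dimension $D$, they show that the likelihood is concave, with high probability, on a region containing the truth and the MLE. Their guarantee that least squares supplies a starting point in this region depends polynomially on the condition number. Theorem~\ref{thm:exact} counts parameters instead of dimensions, allows masks and affine means, and depends on $\kappa$ logarithmically. Theorem~\ref{thm:hard}(b) shows that the order $D$ cannot be improved for general convex models.

\medskip\noindent\textbf{Determinant-Free and Annealed Methods.} Gaussian probes for traces and determinants are classical (Hutchinson, 1989). With $K=1$ and $\beta_t=1/2$, Stage 1 is the auxiliary-variable sampler of Ellam et al.\ (2017), with a flat prior and exact conditional updates. Linearizing the log-determinant is a standard majorization (Wipf and Nagarajan, 2010; Zhou et al., 2019). Annealing EM is due to Ueda and Nakano (1998). These works do not give global guarantees in polynomial time. Our analysis does not show that the chain mixes, and does not need it to.

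\medskip\noindent\textbf{Stein's Identity and Data Reuse.} Leung and Barron (2006) and Dalalyan and Tsybakov (2008) use Stein's identity to prove oracle inequalities for exponential weights in regression. Fractional posteriors are analyzed through prior mass by Zhang (2006) and Alquier and Ridgway (2020). Bounding the bias of data reuse by the information revealed is the theme of Dwork et al.\ (2015) and Russo and Zou (2016). Kamath et al.\ (2019) use noisy rounds to reduce a condition number in private estimation. We borrow these ideas, but measure information by the Fisher information, as in the van Trees inequality (Gill and Levit, 1995).

\section{Theoretical Analysis}

We first bound the statistical error of Stage 1. We then show that Stage 2 removes the optimization error above the threshold, and that the threshold is tight.

\subsection{Statistical Error}

Let the data have an arbitrary law $P$ with a positive $C^1$ density $p$ and a finite second moment. Its Fisher divergence from $P_\theta$ is
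\[
\I(\theta):=\E_P\big\|C_\theta^{1/2}\,\nabla\log(p/p_\theta)(y)\big\|^2 .
\]

\begin{theorem}\label{thm:oracle}
For every affine model with range $\kappa$, every such $P$, and every $\theta^\circ\in\Theta$, the output of Stage 1 with exact sampling satisfies
\[
\E\,d(\hat\theta,\theta^\circ)\le15\,\I(\theta^\circ)+200\,L\sqrt\Lambda+\frac{16\,L\log(9\kappa M)}K .
\]
If $K\ge\log(9\kappa M)$ and $P^{(n)}$ denotes the law of observation $n$, then
\[
\E\sum_{n=1}^N\TV^2\big(P^{(n)},P^{(n)}_{\hat\theta}\big)\le31\inf_{\theta\in\Theta}\I(\theta)+432\,L\sqrt\Lambda .
\]
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. With approximate sampling, the output can be coupled to the ideal one except with probability $\epsilon$. The expected running time is then polynomial, also in $K$, $1/\epsilon$ and $\log(2+\inf\I)$.

The order $L$ is unavoidable. For $y\sim\N(\theta,I_L)$ and $\Theta=[-1,1]^L$, the loss is the squared error. Under the uniform prior on $\{\pm1\}^L$, every estimator has risk at least $L\Pr(\N(0,1)>1)\ge0.15L$. If computation is ignored, the same proof removes the dependence on $\kappa$.

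\begin{proposition}\label{prop:post}
In the setting of Theorem~\ref{thm:oracle}, draw $\theta$ from the density proportional to $\sqrt{p_\theta(y)}$ on $\Theta$. Then $\E\,d(\theta,\theta^\circ)\le6\,\I(\theta^\circ)+16L$.
\end{proposition}

Both results follow from the next lemma. It says that the likelihood slopes toward $\theta^\circ$ at the output of any procedure that reveals little about the data. We choose coordinates in which $m_{\theta^\circ}=0$ and $C_{\theta^\circ}=I$, and write $D\ell(\theta)[h]$ for a directional derivative.

\begin{lemma}\label{lem:stein}
Let a randomized procedure produce a transcript $\omega$ that determines $\theta\in\Theta$. Suppose that its conditional density $q(\omega|y)$ is positive and $C^1$ in $y$. Define
\[
s:=y+\nabla\log p(y)+\nabla_y\log q(\omega|y),\qquad J:=\E\|s\|^2,
\]
and suppose that $J<\infty$. With $w:=C_\theta^{-1}(y-m_\theta)$ and $\bar w:=\E[w|\omega]$, put
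\[
e:=\tfrac34\E\|w-y\|^2+\E[\bar w^\top C_\theta\bar w].
\]
Then
\[
\E\,D\ell(\theta)[\theta-\theta^\circ]\ge e-J,\qquad \E\,d(\theta,\theta^\circ)\le2e+2J.
\]
\end{lemma}

For tempered sampling, the algorithm's contribution to $J$ is at most a small multiple of $e$, averaged over the rounds. The two inequalities therefore close on themselves, with no union bound over $\Theta$.

\subsection{Optimization Error}

\begin{theorem}\label{thm:exact}
There is an absolute constant $A$ with the following property. Let $y\sim P_{\theta^\star}$ in an identifiable affine model with range $\kappa$, and suppose that
\[
n_\star\ge A\,L\log\kappa .
\]
Run Algorithm~\ref{alg} with $K=\lceil\log(9\kappa M)\rceil$ and a target accuracy $\epsilon\in(0,1)$. Its running time is polynomial, also in $\log(1/\epsilon)$. On an event $\mathcal G$ of probability at least $1-AL\sqrt{\log\kappa}/n_\star$:
\begin{enumerate}
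\item[(a)] $\ell$ has a unique global minimizer $\theta^{\rm ML}$ on $\Theta$;
\item[(b)] the output $\theta$ satisfies $\ell(\theta)\le\ell(\theta^{\rm ML})+\epsilon$.
\end{enumerate}
Moreover, $\E\big[|\theta^{\rm ML}-\theta^\star|^2_{\theta^\star}\,\mathbf 1_{\mathcal G}\big]\le64L$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The sample size condition is imposed at $\theta^\star$ only, and it may fail badly elsewhere in $\Theta$. The theorem is also not a statement about a benign landscape. Appendix~\ref{app:spur} gives models with $n_\star$ at least of order $L\kappa$ that have, with high probability, a local minimizer of $\ell$ with loss at least of order $L\kappa$.

\subsection{Hardness Below the Threshold}

We say that an algorithm \emph{approximates the MLE} on a class of models if the following holds for every model in the class. Given the model, $\theta^\star$, and the binary digits of $y\sim P_{\theta^\star}$, it returns $\theta\in\Theta$ with $\ell(\theta)\le\min_\Theta\ell+aL$ with probability at least $2/3$. The probability is over both $y$ and the algorithm.

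\begin{theorem}\label{thm:hard}
There are absolute constants $a>0$ and $\kappa_0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time Turing machine approximates the MLE on either of these classes of identifiable affine models.
\begin{enumerate}
\item[(a)] Models with range $\kappa(L)$ and $n_\star\ge aL\log\kappa(L)$, in which $\Theta$ is a box. Here $\kappa(L)$ is any fixed sequence of integers, computable in time polynomial in $L$, with $\kappa(L)\ge\kappa_0$.
\item[(b)] Zero-mean models with range $14$ and $N$ complete i.i.d.\ observations in $\R^D$, where $N\ge\max(L,D)/102$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:hard}, is a reduction from \textsc{Max-Cut}.

\medskip\noindent\textbf{Insights on the Threshold}\quad The $L$ parameters can interpolate about $L$ observed scalars. Shrinking the corresponding variances then lowers $\ell$ by about $L\log\kappa$. Moving that far from $\theta^\star$ costs at least of order $n_\star$. The threshold is where these two quantities balance. Below it, the global optimum can be an overfitted point that encodes a hard problem. Stage 1 is unaffected, because its error $O(L\sqrt{\log\kappa})$ is of no larger order than the threshold. Table~\ref{tab} summarizes the results.

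\begin{table}[h]
\centering
\caption{Polynomial-time guarantees for data drawn from an identifiable affine model.}\label{tab}
\begin{tabular}{lll}
\toprule
Assumption & Global MLE & Estimation error\\
\midrule
None on $n_\star$ & hard for some models & $O(L\sqrt{\log\kappa})$\\
$n_\star\ge aL\log\kappa$, $\kappa\ge\kappa_0$ & hard for some models & $O(L\sqrt{\log\kappa})$\\
$n_\star\ge AL\log\kappa$ & computed on $\mathcal G$ & $O(L)$ on $\mathcal G$\\
\bottomrule
\end{tabular}
\end{table}

\section{Applications}

We take $K=\lceil\log(9\kappa M)\rceil$ throughout this section.

\subsection{Gaussians with Missing Entries}

Let the complete data be i.i.d.\ $\N(\mu,\Sigma)$ in $\R^D$, with $I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|^2\le\kappa/4$. For any fixed masks, \eqref{eq:range} holds and $L=D(D+3)/2$. By Theorem~\ref{thm:oracle}, the expected squared total variation error, averaged over the $N$ observed patterns, is $O(D^2\sqrt{\log\kappa}/N)$. No lower bound on observation frequencies is needed. If every pattern lies in at least $AL\log\kappa$ patterns, and each pair of coordinates is observed together at least once, then Theorem~\ref{thm:exact} also applies.

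\subsection{Variance Components and Sparse Bayesian Learning}

Let $C_\theta=\sum_{i=1}^L\theta_iG_i$, where the $G_i\succeq0$ have a positive definite sum. Take $\theta_i\in[\gamma_i,\kappa\gamma_i]$ for given $\gamma_i>0$. The range is $\kappa$, however collinear or ill-conditioned the $G_i$ are. Multi-task compressed sensing with $D$ prior variances and one noise variance is the case $L=D+1$. Our bounds count all of these parameters and do not exploit sparsity.

\subsection{Noisy Time Series}

Let $y$ be an arbitrarily masked, centered, stationary Gaussian series with spectral density $\varphi$. As a model, take the cosine polynomials $\varphi_\theta$ of degree below $L$ with values in $[1,\kappa]$. Suppose that $|\varphi/\varphi_\theta-1|\le\epsilon\le1/2$ for some $\theta$. The eigenvalues $r_i$ of the true covariance relative to $C_\theta$ then lie in $[1-\epsilon,1+\epsilon]$, so
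\[
\I(\theta)=\sum_i\frac{(r_i-1)^2}{r_i}\le2\epsilon^2M.
\]
A fixed noisy autoregression has an analytic spectral density. If its values lie in $(1,\kappa)$, then $L=O(\log M)$ gives $\I(\theta)=O(1)$.

\section{Conclusion}

For affine latent Gaussian models, and data drawn from the model, the computational threshold of exact maximum likelihood is an effective sample size of order $L\log\kappa$. The lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\kappa\ge\kappa_0$. Good estimation remains tractable below the threshold and under misspecification.

Two questions remain open. We do not know whether the factor $\sqrt{\log\kappa}$ in Theorem~\ref{thm:oracle} can be removed in polynomial time. Our running time also inherits the large exponents of general log-concave sampling, and we have not evaluated the method empirically.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
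\item Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237.
\item Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Annals of Statistics}, 48.
\item Anderson, T. W. (1970). Estimation of covariance matrices which are linear combinations or whose inverses are linear combinations of given matrices. In \emph{Essays in Probability and Statistics}.
\item Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Annals of Statistics}, 1.
\item Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Annals of Statistics}, 45.
\item Dalalyan, A. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning}, 72.
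\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ 1.
\item Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika}, 91.
\item Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. \emph{STOC}.
\item Ellam, L., Strathmann, H., Girolami, M., and Murray, I. (2017). A determinant-free method to simulate the parameters of large Gaussian fields. arXiv:1709.03312.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.
\item Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
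\item Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Communications in Statistics: Simulation and Computation}, 18.
\item Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. \emph{Mathematics of Operations Research}, 31.
\item Kamath, G., Li, J., Singhal, V., and Ullman, J. (2019). Privately learning high-dimensional distributions. \emph{COLT}.
\item Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory}, 52.
\item Lin, A., Tolooshams, B., Atchad\'e, Y., and Ba, D. (2023). Probabilistic unrolling: Scalable, inverse-free maximum likelihood estimation for latent Gaussian models. \emph{ICML}.
\item Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. \emph{FOCS}.
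\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16.
\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\item Ueda, N. and Nakano, R. (1998). Deterministic annealing EM algorithm. \emph{Neural Networks}, 11.
\item Wipf, D. and Nagarajan, S. (2010). Iterative reweighted $\ell_1$ and $\ell_2$ methods for finding sparse solutions. \emph{IEEE Journal of Selected Topics in Signal Processing}, 4.
\item Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34.
\item Zhou, H., Hu, L., Zhou, J., and Lange, K. (2019). MM algorithms for variance components models. \emph{Journal of Computational and Graphical Statistics}, 28.
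\item Zwiernik, P., Uhler, C., and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{Journal of the Royal Statistical Society, Series B}, 79.
\end{list}}

\appendix

\section{Proofs for the Statistical Error}\label{app:oracle}

The algorithm is equivariant under invertible affine maps of $y$. The quantities $d$, $\I$, $\kappa$, $n_\star$ and $|\cdot|_\theta$ are invariant under such maps. We may therefore assume that $m_{\theta^\circ}=0$ and $C_{\theta^\circ}=I$. We abbreviate
\[
\I=\I(\theta^\circ),\quad m=m_\theta,\quad C=C_\theta,\quad R=C^{-1},\quad U=R-I,\quad w=R(y-m),\quad v=w-y.
\]
Since $\nabla\log p_{\theta^\circ}(y)=-y$, we have $\I=\E\|y+\nabla\log p(y)\|^2$.

\subsection{Lemma~\ref{lem:stein}}

The log-density of $y$ given $\omega$ has gradient $s-y$. For almost every $\omega$, both $y$ and $s$ have finite conditional second moments. An integrable $C^1$ function with an integrable gradient has a gradient that integrates to zero. Applying this to $p(y|\omega)$ and to $y_i\,p(y|\omega)$ gives
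\[
\E[y-s\,|\,\omega]=0,\qquad \E[(y-s)y^\top|\,\omega]=I.
\]
We use a bar for the conditional mean given $\omega$, and a tilde for the deviation from it. Then
\begin{equation}\label{eq:st}
\bar s=\bar y,\qquad J=\E\|\tilde s\|^2+\E\|\bar y\|^2,\qquad \E[(\tilde y-\tilde s)\tilde y^\top|\,\omega]=I,\qquad \tilde v=U\tilde y.
\end{equation}

\emph{First inequality.} In the direction $\theta-\theta^\circ$, the mean moves by $m$ and the covariance by $C-I$. Using $Cw=y-m$, we obtain
\[
D\ell(\theta)[\theta-\theta^\circ]=-2w^\top m-w^\top(C-I)w-\Tr U=\|v\|^2+v^\top y-w^\top m-\Tr U.
\]
By \eqref{eq:st},
\[
\E[v^\top y\,|\,\omega]=\bar v^\top\bar y+\Tr U+\E[\tilde v^\top\tilde s\,|\,\omega].
\]
Since $m=\bar y-C\bar w$ and $\bar w=\bar v+\bar y$,
\[
\E[-w^\top m\,|\,\omega]=\bar w^\top C\bar w-\bar v^\top\bar y-\|\bar y\|^2.
\]
Adding these identities gives
\[
\E\,D\ell(\theta)[\theta-\theta^\circ]=\E\|v\|^2+\E[\bar w^\top C\bar w]+\E[\tilde v^\top\tilde s]-\E\|\bar y\|^2.
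\]
We have $|\tilde v^\top\tilde s|\le\frac14\|\tilde v\|^2+\|\tilde s\|^2$ and $\E\|\tilde v\|^2\le\E\|v\|^2$. So the right side is at least $e-J$.

\emph{Second inequality.} Let $Z:=U^2(R+I)^{-1}$, so that the first term of \eqref{eq:loss} is $\Tr Z$. Comparing eigenvalues shows that $Z\preceq U^2$ and $Z^2\preceq U^2$. By \eqref{eq:st},
\[
\E\Tr Z=\E[\tilde y^\top Z\tilde y]-\E[\tilde y^\top Z\tilde s]\le\tfrac54\E\|\tilde v\|^2+\E\|\tilde s\|^2.
\]
For the mean term,
\[
m^\top(C+I)^{-1}m=\min_x\big\{\|x\|^2+(m-x)^\top R(m-x)\big\}\le\|\bar y\|^2+\bar w^\top C\bar w,
\]
where we took $x=\bar y$. Hence
\[
\E\,d(\theta,\theta^\circ)\le\tfrac54\E\|v\|^2+2\E[\bar w^\top C\bar w]+2J\le2e+2J.
\]
This proves the lemma. \qed

\subsection{Densities on a Convex Body}

The following facts are standard. Part (a) underlies the annealing bound of Kalai and Vempala (2006).

\begin{lemma}\label{lem:body}
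Let $V$ be $C^1$ on $\Theta$, and let $\pi\propto e^{-V}$.
\begin{enumerate}
\item[(a)] $\E_\pi DV(\theta)[\theta-\theta^\circ]\le L$.
\item[(b)] If $V$ is convex and $0\le V\le B$, then $\log(\pi(\theta)\vol\Theta)\le L+L\log(1+B/L)$ for all $\theta\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sets $\theta^\circ+t(\Theta-\theta^\circ)$ increase with $t\in(0,1]$. Hence
\[
t\mapsto t^L\int_\Theta e^{-V(\theta^\circ+t(\theta-\theta^\circ))}\,d\theta
\]
is nondecreasing. Its left derivative at $t=1$ is nonnegative, which is the claim.

(b) Shrink $\Theta$ by a factor $t$ toward a minimizer of $V$. On the resulting set, $V\le\min V+tB$. Therefore $\pi\vol\Theta\le t^{-L}e^{tB}$. Take $t=L/(L+B)$.
\end{proof}

\subsection{Theorem~\ref{thm:oracle}}

Let $\delta_t$ denote the probes of round $t$, and let $\omega_t=(\delta_1,\theta_1,\dots,\delta_t,\theta_t)$. Apply Lemma~\ref{lem:stein} to $\omega_t$ and $\theta_t$, and mark its quantities with a subscript $t$. Put
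\[
G_t:=\E\,D\ell(\theta_t)[\theta_t-\theta^\circ],\qquad d_t:=\E\,d(\theta_t,\theta^\circ).
\]
For any sequence $x_t$, write $\langle x\rangle:=\sum_{t=1}^T\alpha_tx_t$.

\medskip\noindent\emph{(I) Information revealed.} Given $\theta_{u-1}$, the law of $\delta_u$ does not involve $y$. Also $\nabla_yS_u(\theta)=2w$. Since $\Theta$ is compact, we may differentiate the normalizing constants, which gives
\[
\nabla_y\log q(\omega_t|y)=-2\sum_{u\le t}\beta_u\big(w_u-\E[w_u|y,\delta_u]\big)=-2\sum_{u\le t}\beta_u\big(v_u-\E[v_u|y,\delta_u]\big).
\]
This grows at most linearly in $\|y\|$, so $J_t<\infty$. The summands are martingale differences conditionally on $y$. They are thus orthogonal to each other and to every square-integrable function of $y$. Since $\beta_u^2=\alpha_u/16$ and $\E\|v_u\|^2\le\frac43e_u$,
\[
J_t\le\I+4\sum_{u\le t}\beta_u^2\,\E\|v_u\|^2\le\I+\tfrac13\langle e\rangle.
\]
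Lemma~\ref{lem:stein} now yields $\langle G\rangle\ge\frac23\langle e\rangle-\I$ and $\langle d\rangle\le\frac83\langle e\rangle+2\I$. Therefore
\begin{equation}\label{eq:dG}
\langle d\rangle\le4\langle G\rangle+6\I.
\end{equation}

\medskip\noindent\emph{(II) The probes.} Integration by parts gives $\E\|y\|^2=M+\E[y^\top(y+\nabla\log p)]$, and so $\E\|y\|^2\le2M+\I$. Let $B_t:=\max_\Theta\beta_tS_t$. By \eqref{eq:range} and $\beta_t\le1/4$,
\[
B_t\le\frac14\Big(2\kappa\|y\|^2+2\kappa M+\frac\kappa K\sum_j\delta_{t,j}^\top C_{t-1}\delta_{t,j}\Big),\qquad \E B_t\le\tfrac74\kappa M+\tfrac12\kappa\I.
\]
Thus $1+\E B_t/L\le3\kappa M\,(1+\I/(6L))$. Lemma~\ref{lem:body}(b) and Jensen's inequality give
\begin{equation}\label{eq:ent}
\E\log\big(\pi_t(\theta_t)\vol\Theta\big)\le L\log(9\kappa M)+\I/6.
\end{equation}

Let $\chi_\theta$ be the joint density of $K$ independent $\N(0,C_\theta^{-1})$ vectors. Given $(y,\theta_{t-1})$, the pair $(\delta_t,\theta_t)$ has density $\chi_{\theta_{t-1}}(\delta)\,\pi_t(\theta)$. Its Kullback--Leibler divergence from the density $\chi_\theta(\delta)/\vol\Theta$ is nonnegative. Writing out this divergence and taking expectations,
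\[
0\le\frac K2\,\E\Big[\log\det C_{t-1}-M-\log\det C_t+\frac1K\sum_j\delta_{t,j}^\top C_t\delta_{t,j}\Big]+\E\log\big(\pi_t(\theta_t)\vol\Theta\big).
\]
With $\zeta:=\frac2K\big(L\log(9\kappa M)+\I/6\big)$, the bound \eqref{eq:ent} turns this into
\begin{equation}\label{eq:probe}
\E\,\frac1K\sum_j\delta_{t,j}^\top C_t\delta_{t,j}\ge M+\E\log\det C_t-\E\log\det C_{t-1}-\zeta.
\end{equation}

\medskip\noindent\emph{(III) One round.} Lemma~\ref{lem:body}(a), applied to $V=\beta_tS_t$, gives
\[
\E\,Df(\theta_t)[\theta_t-\theta^\circ]+\E\,\frac1K\sum_j\delta_{t,j}^\top(C_t-I)\delta_{t,j}\le\frac L{\beta_t}.
\]
The first term equals $G_t+\E\Tr R_t-M$, and $\E\|\delta_{t,j}\|^2=\E\Tr R_{t-1}$. Define
\[
\phi_t:=\E[\Tr R_t-M-\log\det R_t]\ge0.
\]
Substituting \eqref{eq:probe}, we find
\begin{equation}\label{eq:round}
G_t\le\phi_{t-1}-\phi_t+L/\beta_t+\zeta.
\end{equation}

\medskip\noindent\emph{(IV) The potential and the loss.} We claim that, for $r\ge1/\kappa$,
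\[
r-1-\log r\le\Lambda\,\frac{(r-1)^2}{r+1}.
\]
For $r\ge1$, this follows from $\log r\ge2(r-1)/(r+1)$. For $r<1$, put $x=\log(1/r)\le\log\kappa$. The inequality with $1+x$ in place of $\Lambda$ is equivalent to $xr(3-r)\le2(1-r)$. That holds because $x\le(1-r)/\sqrt r$ and $\sqrt r\,(3-r)\le2$.

Consequently $\phi_t\le\Lambda d_t$. We also have $\phi_0\le\kappa M$ by \eqref{eq:range}.

\medskip\noindent\emph{(V) Summation.} Since $\Lambda\ge2$ and $\log\lambda\ge1/(9\Lambda)$, the schedule \eqref{eq:sched} satisfies
\[
\alpha_1\le\lambda^{-(T-1)}\le\frac1{\kappa M},\qquad \alpha_{t+1}-\alpha_t=\frac{\alpha_t}{8\Lambda}.
\]
Summing the geometric series also gives
\[
\Big(\sum_t\sqrt{\alpha_t}\Big)^2\le\frac{\sqrt\lambda+1}{\sqrt\lambda-1}=8\Lambda(\sqrt\lambda+1)^2\le36\Lambda.
\]
Multiply \eqref{eq:round} by $\alpha_t$ and sum by parts:
\[
\langle G\rangle\le\alpha_1\phi_0+\sum_{t<T}(\alpha_{t+1}-\alpha_t)\phi_t+4L\sum_t\sqrt{\alpha_t}+\zeta\le1+\tfrac18\langle d\rangle+24L\sqrt\Lambda+\zeta.
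\]
Together with \eqref{eq:dG}, this gives
\[
\langle d\rangle\le8+192L\sqrt\Lambda+8\zeta+12\I.
\]
Since $\langle d\rangle=\E\,d(\hat\theta,\theta^\circ)$, the first claim of the theorem follows. The second is proved next.

\subsection{Total Variation and Proposition~\ref{prop:post}}\label{app:cons}

The Bhattacharyya distance $\Bh(\theta):=-\log\int\sqrt{p_\theta p_{\theta^\circ}}$ equals
\begin{equation}\label{eq:bh}
\Bh(\theta)=\frac12\sum_i\log\frac{1+r_i}{2\sqrt{r_i}}+\frac14m^\top(C+I)^{-1}m,
\end{equation}
where the $r_i$ are the eigenvalues of $R$. We use $\TV^2\le1-e^{-2\Bh}$, and $1-\prod_ix_i\le\sum_i(1-x_i)$ for $x_i\in[0,1]$. These give
\[
\TV^2(P_\theta,P_{\theta^\circ})\le\sum_i\frac{(\sqrt{r_i}-1)^2}{1+r_i}+\frac12m^\top(C+I)^{-1}m\le d(\theta,\theta^\circ).
\]
Applying this to each observation shows that $\sum_n\TV^2(P^{(n)}_\theta,P^{(n)}_{\theta^\circ})\le d(\theta,\theta^\circ)$.

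Next we use Pinsker's inequality, superadditivity of relative entropy against a product measure, and the Gaussian log-Sobolev inequality:
\[
2\sum_n\TV^2(P^{(n)},P^{(n)}_{\theta^\circ})\le\mathrm{KL}(P\|P_{\theta^\circ})\le\I/2.
\]
By the triangle inequality, $\sum_n\TV^2(P^{(n)},P^{(n)}_{\hat\theta})\le\I/2+2d(\hat\theta,\theta^\circ)$. Taking expectations and the infimum over $\theta^\circ$ completes the proof of Theorem~\ref{thm:oracle}.

For Proposition~\ref{prop:post}, the sampling density is proportional to $e^{-\ell/4}$, and $\nabla_y\ell=2w$. Step (I) therefore applies with a single round, $\alpha_1=1$ and $\beta_1=1/4$. Lemma~\ref{lem:body}(a) does not require convexity, and it gives $G_1\le4L$. Now apply \eqref{eq:dG}. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Take $\theta^\circ=\theta^\star$ in the notation of Appendix~\ref{app:oracle}, so that $y\sim\N(0,I)$ and $\I=0$. Write
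\[
n=n_\star,\qquad |\cdot|=|\cdot|_{\theta^\star},\qquad X=C_\theta-I,\qquad r_0=\sqrt n/100.
\]
By identifiability, $|\cdot|$ is a norm. By \eqref{eq:nstar}, $\|\dot C_h\|_2\le|h|/\sqrt n$. Let $\Theta_\rho:=\{\theta\in\Theta:|\theta-\theta^\star|\le\rho\}$. Throughout, $A$ is a sufficiently large absolute constant.

\subsection{Separation}

\begin{lemma}\label{lem:sep}
For $\theta\in\Theta$ and $h=\theta-\theta^\star$,
\[
d(\theta,\theta^\star)\ge\frac{\min(|h|^2,n)}6,\qquad \Bh(\theta)\ge\max\Big\{\frac{\min(|h|^2,n)}{48},\ \frac{|h|^2}{16\kappa^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $x_i>-1$ be the eigenvalues of $X$, and let $m_i$ be the coordinates of $m$ in its eigenbasis. Then \eqref{eq:loss} and \eqref{eq:bh} read
\[
d=\sum_i\Big[\frac{x_i^2}{(1+x_i)(2+x_i)}+\frac{2m_i^2}{2+x_i}\Big],\qquad
\Bh=\frac14\sum_i\Big[\int_0^{x_i}\frac{t\,dt}{(1+t)(2+t)}+\frac{m_i^2}{2+x_i}\Big].
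\]
If $(x_i,m_i)$ is replaced by $(tx_i,tm_i)$, every term is nondecreasing in $t\in[0,1]$. So it suffices to prove the bounds involving $n$ when $|h|^2\le n$. In that case $x_i\le1$, and $d\ge|h|^2/6$.

Whenever all $x_i\le x$ for some $x\ge0$, we have $\Bh\ge|h|^2/(8(1+x)(2+x))$. Taking $x=1$ gives the first bound on $\Bh$. Taking $x=\kappa-1$, which is valid on all of $\Theta$, gives the second.
\end{proof}

\subsection{Local Convexity}

\begin{lemma}\label{lem:conv}
If $n\ge AL$, then with probability at least $1-O(1/n)$,
\[
D^2\ell(\theta)[h,h]\ge|h|^2/2\qquad\text{for all }\theta\in\Theta_{r_0}\text{ and }h\in\R^L.
\]
\end{lemma}

\begin{proof}
Fix $h$ with $|h|=1$. The function $y\mapsto\|\dot C_hy+\dot m_h\|$ is $n^{-1/2}$-Lipschitz and has second moment $1$. By Gaussian concentration, it lies in $[0.98,1.02]$ except with probability $2e^{-cn}$, for an absolute $c>0$.

The unit sphere of $|\cdot|$ has a $0.01$-net of size at most $201^L$. By a union bound and linearity in $h$, with probability at least $1-2e^{-cn/2}$,
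\[
0.95|h|\le\|\dot C_hy+\dot m_h\|\le1.05|h|\qquad\text{for all }h.
\]

Work on this event, and let $\theta\in\Theta_{r_0}$. Then $\|X\|_2\le0.01$. Since $w-y=-R(Xy+m)$, we get $\|w-y\|\le0.011\sqrt n$. It follows that $\|\dot C_hw+\dot m_h\|\ge0.93|h|$. Differentiating \eqref{eq:nll} twice,
\[
D^2\ell(\theta)[h,h]=2\|R^{1/2}(\dot C_hw+\dot m_h)\|^2-\|R^{1/2}\dot C_hR^{1/2}\|_F^2\ge\Big(\frac{2\cdot0.93^2}{1.01}-\frac1{0.99^2}\Big)|h|^2.
\]
The last constant exceeds $1/2$.
\end{proof}

\subsection{Localizing the Global Minimum}

\begin{lemma}\label{lem:loc}
If $n\ge AL\log\kappa$, then with probability at least $1-O(1/n)$, every $\theta\in\Theta$ with $|\theta-\theta^\star|\ge r_0/16$ has $\ell(\theta)>\ell(\theta^\star)$.
\end{lemma}

\begin{proof}
Write $\Delta:=\ell-\ell(\theta^\star)=g-\psi$, where
\[
g(\theta):=f(\theta)-\|y\|^2+\Tr X,\qquad \psi(\theta):=\Tr X-\log\det(I+X)\ge0.
\]
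The function $g$ is convex. Fix $\rho=2^j\rho_0$, with $\rho_0=r_0/8$ and $j\ge0$ an integer. We bound the probability that some $\theta'\in\Theta$ has
\begin{equation}\label{eq:bad}
\rho/2\le|\theta'-\theta^\star|\le\rho\qquad\text{and}\qquad\Delta(\theta')\le0.
\end{equation}

For $\theta\in\Theta_\rho$, we have $\|R\|_2\le\kappa$ and $U=-RX$. Therefore
\[
\E g(\theta)=\Tr(RX^2)+m^\top Rm\le\kappa\rho^2,\qquad \operatorname{Var}g(\theta)=2\|U\|_F^2+4\|Rm\|^2\le4\kappa^2\rho^2.
\]
Let $g_{\rm av}$ be the average of $g$ over $\Theta_\rho$. It obeys the same two bounds. By Chebyshev's inequality, $\Pr(g_{\rm av}>2\kappa\rho^2)\le4/\rho^2$. On $\Theta_\rho$ we also have
\[
|D\psi(\theta)[h]|=|\Tr(RX\dot C_h)|\le\kappa\rho|h|.
\]

Suppose that \eqref{eq:bad} holds and that $g_{\rm av}\le2\kappa\rho^2$. Put $t=1/(1024\kappa^3)$. Note that $(1-t)g(\theta')\le(1-t)\psi(\theta')\le\psi(\theta')$. Hence, for every $\theta\in\Theta_\rho$,
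\[
\Delta\big((1-t)\theta'+t\theta\big)\le(1-t)g(\theta')+tg(\theta)-\psi(\theta')+2t\kappa\rho^2\le tg(\theta)+2t\kappa\rho^2.
\]
The points $(1-t)\theta'+t\theta$ form a set of volume $t^L\vol\Theta_\rho$. This set lies inside $F:=\{\theta\in\Theta_\rho:|\theta-\theta^\star|\ge\rho/4\}$. By Jensen's inequality,
\[
Y:=\frac1{\vol\Theta_\rho}\int_Fe^{-\Delta(\theta)/4}\,d\theta\ge t^Le^{-t\kappa\rho^2}.
\]

On the other hand, $\E e^{-\Delta(\theta)/4}=e^{-\Bh(\theta)}$. Lemma~\ref{lem:sep} therefore gives
\[
\E Y\le e^{-b},\qquad b:=\max\Big\{\frac{\rho_0^2}{768},\ \frac{\rho^2}{256\kappa^2}\Big\}.
\]
We have $t\kappa\rho^2\le b/4$ and $e^{-b/4}\le4/b\le1024\kappa^2/\rho^2$. By Markov's inequality,
\[
\Pr\big(Y\ge t^Le^{-t\kappa\rho^2}\big)\le t^{-L}e^{-3b/4}\le\frac{(1024\kappa^3)^{L+1}\,e^{-\rho_0^2/1536}}{\rho^2}\le\frac1{\rho^2}.
\]
The last step uses $n\ge AL\log\kappa$.

So \eqref{eq:bad} has probability at most $5/\rho^2$. Summing over $j$ gives at most $7/\rho_0^2=O(1/n)$.
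\end{proof}

\subsection{Completing the Proof}

Run each sampler in Stage 1 to total variation $1/(MT)$. The bound on $B_t$ in step (II) has expectation $O(\kappa M)$. So we can impose a polynomial time limit that is exceeded with probability at most $1/M$. The implementation then agrees with the ideal algorithm except with probability $2/M\le2/n$.

Theorem~\ref{thm:oracle} gives $\E\,d(\hat\theta,\theta^\star)\le216L\sqrt\Lambda$ for the ideal algorithm. By Lemma~\ref{lem:sep} and Markov's inequality, $\hat\theta\in\Theta_{r_0/16}$ except with probability $O(L\sqrt\Lambda/n)$. Let $\mathcal G$ be the event that this holds, together with the conclusions of Lemmas~\ref{lem:conv} and~\ref{lem:loc}. Since $\Lambda\le2\log\kappa$, the event $\mathcal G$ has the stated probability.

On $\mathcal G$, every global minimizer lies in $\Theta_{r_0/16}$, where $\ell$ is strongly convex. This proves (a).

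Also on $\mathcal G$, the norms $|\cdot|_{\hat\theta}$ and $|\cdot|$ agree within a factor $1.02$. One radius $r$ tried in Stage 2 lies in $[r_0/4,r_0/2]$, and for it
\[
\Theta_{r_0/16}\subseteq\mathcal E_r\subseteq\Theta_{r_0}.
\]
Thus $\mathcal E_r$ contains $\theta^{\rm ML}$, and $\ell$ is convex on it. By \eqref{eq:range}, the set $\mathcal E_r$ contains a copy of $\Theta$ shrunk toward $\hat\theta$ by a factor polynomial in $\kappa M$. The ellipsoid method therefore proves (b) in polynomial time.

Finally, put $h=\theta^{\rm ML}-\theta^\star$. Strong convexity gives $0\ge D\ell(\theta^\star)[h]+|h|^2/4$. So $|h|$ is at most $4$ times the dual norm of $D\ell(\theta^\star)$. For each unit vector $u$, the variable $D\ell(\theta^\star)[u]$ has mean zero and variance $2\|\dot C_u\|_F^2+4\|\dot m_u\|^2\le4$. The squared dual norm thus has expectation at most $4L$, and $\E[|h|^2\mathbf 1_{\mathcal G}]\le64L$. \qed

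\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{The Hard Problem}

\textsc{Max-Cut} is APX-hard on cubic graphs (Alimonti and Kann, 2000). Hence there is a constant $c_0\in(0,1)$ such that, in a cubic graph with $k$ vertices, finding a cut within $c_0k$ edges of the maximum is NP-hard.

Given such a graph, let $N=5k/2$. Form $H\in\R^{N\times k}$ by stacking its signed incidence matrix on $I_k$ and dividing by $\lceil\sqrt{7k}\rceil$. The matrix $H$ is injective. Put $Q(x):=\|Hx\|^2$ on $[-1,1]^k$. At a vertex of the cube,
\[
Q(x)=\frac{4\,\mathrm{cut}(x)+k}{\lceil\sqrt{7k}\rceil^2}\le1.
\]
By convexity, any $x$ can be rounded to a vertex, one coordinate at a time, without decreasing $Q$. Let $Q_{\max}\le1$ be the maximum of $Q$, and set $c_1=c_0/7$. Since $\lceil\sqrt{7k}\rceil^2\le28k$, it is NP-hard to find $x$ with $Q(x)\ge Q_{\max}-c_1$. Every other $x$ satisfies
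\begin{equation}\label{eq:gap}
\log\frac{2-Q(x)}{2-Q_{\max}}\ge\log(1+c_1/2)\ge\frac{c_1}4.
\end{equation}

In both constructions below, $x$ is part of the parameter, and the data have independent Gaussian coordinates with known variances. A reduction can simulate polynomially many digits of such data with negligible total variation error. We show that, with probability $1-o(1)$, every $\theta$ with $\ell(\theta)\le\min\ell+aL$ has $Q(x)\ge Q_{\max}-c_1$. An algorithm that approximates the MLE would then give $\mathrm{NP}\subseteq\mathrm{BPP}$.

We use the following bounds (Davidson and Szarek, 2001). For an $i\times j$ standard Gaussian matrix with $i\ge j$, the largest singular value is at most $\sqrt i+\sqrt j+t$, and the smallest is at least $\sqrt i-\sqrt j-t$. Each bound fails with probability at most $e^{-t^2/2}$.

\subsection{Part (a)}

\emph{The model.} The construction uses incidental means, as in Neyman and Scott (1948). It has $L=k+1+N\le2N$ parameters. Let $\varepsilon$ be the power of $1/4$ with $500/\varepsilon\le\kappa<2000/\varepsilon$. Taking $\kappa_0$ large makes $\varepsilon$ as small as we need. The parameters are
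\[
x\in[-1,1]^k,\qquad \tau\in[2\varepsilon,1],\qquad \mu\in[-b,b]^N,\quad b=\lceil10\sqrt N\rceil.
\]
Put $\gamma=\sqrt\varepsilon\,Hx$. Each observation is a pair $(u,\xi)\in\R\times\R^N$, with $\xi\sim\N(0,I)$ and $\operatorname{Cov}(\xi,u)=\gamma$. The observations are independent and of two types.
\begin{itemize}
\item There are $N$ of the first type, with $\E u_i=\mu_i$ and $\operatorname{Var}u_i=\tau$.
\item There are $N'=\lfloor\frac N6\log\frac1{2\varepsilon}\rfloor\ge N$ of the second type, with $\E u=0$ and $\operatorname{Var}u=1+\tau$.
\end{itemize}
The true parameter is $x=0$, $\tau=1$, $\mu=0$.

All covariance eigenvalues lie in $[\varepsilon/2,3]$. Let $\sigma:=\tau-\|\gamma\|^2\in[\varepsilon,1]$. The quadratic form in \eqref{eq:range} equals $\|\mu-\mu'\|^2/\sigma\le484N^2/\varepsilon\le\kappa M$. So the model has range $\kappa$.

For a direction with components $(\dot\tau,\dot\gamma)$, put $F^2=\dot\tau^2+2\|\dot\gamma\|^2$. Every block of $X_{\theta^\star,h}$ has squared spectral norm at most $F^2$. Every block of the second type has squared Frobenius norm at least $F^2/4$. Hence $n_\star\ge N'/4\ge aL\log\kappa$ for a small absolute $a$.

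\medskip\noindent\emph{The likelihood.} Stack the observations of the second type into $u'\in\R^{N'}$ and $\Xi\in\R^{N'\times N}$. Conditioning each $u$ on its $\xi$ gives, up to a constant,
\begin{equation}\label{eq:hardlik}
\ell=N\log\sigma+\frac1\sigma\sum_{i=1}^N(u_i-\mu_i-\gamma^\top\xi_i)^2+N'\log(1+\sigma)+\frac{\|u'-\Xi\gamma\|^2}{1+\sigma}.
\end{equation}
With probability $1-o(1)$,
\begin{equation}\label{eq:event}
\max_{i\le N}\big(|u_i|+\|\xi_i\|\big)\le b,\qquad \|u'\|^2\le3N',\qquad \|\Xi\|_2\le3\sqrt{N'}.
\end{equation}

Assume \eqref{eq:event}. For every $x$, the sum in \eqref{eq:hardlik} can then be made zero by the choice of $\mu$. The last two terms of \eqref{eq:hardlik} differ by at most $20\sqrt\varepsilon N'$ from
\[
\Upsilon(\sigma):=N'\log(1+\sigma)+\frac{\|u'\|^2}{1+\sigma},
\]
and $\Upsilon'\ge-3N'$ on $[0,1]$.

The smallest feasible $\sigma$ is $\sigma_0=\varepsilon(2-Q_{\max})\le2\varepsilon$. Comparing with a parameter that attains it and makes the sum zero, we get, for every $\theta$,
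\[
\ell(\theta)-\min\ell\ge N\log(\sigma/\sigma_0)-3N'(\sigma-\sigma_0)-40\sqrt\varepsilon N'.
\]
Concavity of the logarithm on $[\sigma_0,1]$ gives $\log(\sigma/\sigma_0)\ge(\sigma-\sigma_0)\log\frac1{2\varepsilon}$. By the choice of $N'$, it follows that
\[
\ell(\theta)-\min\ell\ge\frac N2\log(\sigma/\sigma_0)-7N\sqrt\varepsilon\log\frac1{2\varepsilon}.
\]

Suppose that $Q(x)<Q_{\max}-c_1$. Since $\sigma\ge\varepsilon(2-Q(x))$, the bound \eqref{eq:gap} shows that the first term is at least $c_1N/8$. For small $\varepsilon$, the right side is then at least $c_1N/16\ge c_1L/32>aL$. \qed

\subsection{Part (b)}

Take $N$ i.i.d.\ centered observations $(u,\xi_1,\xi_2)\in\R\times\R^N\times\R^{100N}$. Let $(\xi_1,\xi_2)\sim\N(0,I)$, and set
\[
\operatorname{Var}u=3,\qquad \operatorname{Cov}(\xi_1,u)=Hx,\qquad \operatorname{Cov}(\xi_2,u)=\gamma.
\]
The parameters are $x\in[-1,1]^k$ and $\gamma$ in the unit ball. Both are zero at the truth. The covariance eigenvalues lie in $[2-\sqrt3,2+\sqrt3]$, so the model has range $14$. Also $\max(L,D)\le102N$.

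Stack the data into $u\in\R^N$, $\Xi_1\in\R^{N\times N}$ and $\Xi_2\in\R^{N\times100N}$. With $\sigma=3-Q(x)-\|\gamma\|^2$, we have, up to a constant,
\[
\ell=N\log\sigma+\frac{\|u-\Xi_1Hx-\Xi_2\gamma\|^2}\sigma\ge N\log(2-Q(x)).
\]

With probability $1-o(1)$, we have $\|u\|\le4\sqrt N$ and $\|\Xi_1\|_2\le3\sqrt N$, and all $N$ singular values of $\Xi_2$ are at least $8\sqrt N$. For every $x$, the equation $\Xi_2\gamma=u-\Xi_1Hx$ then has a solution of norm at most $7/8$. Adding a null vector of $\Xi_2$ gives a solution of norm exactly $1$, which attains the lower bound above.

Hence $\min\ell=N\log(2-Q_{\max})$. By \eqref{eq:gap}, any $\theta$ with $Q(x)<Q_{\max}-c_1$ has
\[
\ell(\theta)-\min\ell\ge c_1N/4\ge c_1L/408>aL.
\]
This completes the proof. \qed

\subsection{Spurious Optima Above the Threshold}\label{app:spur}

In the model of part (a), take instead $N'=\lfloor N/(10\varepsilon)\rfloor$. Then $n_\star\ge N'/4$, and $N'$ is of order $L\kappa$. The event \eqref{eq:event} still has probability $1-o(1)$.

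On that event, minimize $\ell$ over the face $\tau=2\varepsilon$. At such a minimizer the sum in \eqref{eq:hardlik} vanishes, and $\|u'-\Xi\gamma\|^2\le4N'$ for small $\varepsilon$. Therefore
\[
\partial_\tau\ell\ge\frac N{2\varepsilon}-4N'>0,
\]
so this point is a local minimizer on all of $\Theta$. Its squared distance from $\theta^\star$ in the norm $|\cdot|_{\theta^\star}$ is at least $N'(1-2\varepsilon)^2/4$. By Lemma~\ref{lem:sep}, its loss is at least a constant times $L\kappa$.

\end{document}
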